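# Polynomial-size convexification of the special unitary group for max-plus pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-plus method for quantum gate synthesis, a basis function is kept or discarded according to the maximum of a concave piecewise affine function over $SU(n)$. To obtain a semidefinite program, one usually forgets the determinant constraint and maximizes over the convex hull of $U(n)$. This relaxation can miss redundant basis functions.

We prove that the determinant constraint can be kept at polynomial cost: the convex hull of $SU(n)$ is exactly the projection of a set defined by a linear matrix inequality of size $n^{O(1)}$. The main tool is a sum-of-squares form of Taylor's formula for the determinant, with constants independent of $n$. It is obtained by Gaussian elimination in random bases.

## I. INTRODUCTION

McEneaney's max-plus method [McE07] represents the value function of an optimal control problem as an envelope of simple basis functions. Their number grows geometrically with the horizon, so most of them must be pruned [GMQ11]. In quantum gate synthesis [SGJM10], the basis functions are affine and the state space is $SU(n)$.

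Gaubert, Qu and Sridharan [GQS14] turned this pruning problem into a semidefinite program in two steps. They first enlarged $SU(n)$ to $U(n)$, and then $U(n)$ to the unit ball of the spectral norm. They proved that the second step loses nothing. The first step does lose information, and recent pruning algorithms still ignore the determinant [BABGJ25]. The best possible convex relaxation uses $\operatorname{conv}SU(n)$. It is therefore natural to ask whether this body has a small semidefinite description.

This is a question about orbitopes, the convex hulls of orbits of compact groups [SSS11]. Saunderson, Parrilo and Willsky [SPW15] described $\operatorname{conv}SO(n)$ by a linear matrix inequality of exponential size. Kobert and Scheiderer [KS20] gave such inequalities for all orbitopes of polar representations, where Kostant's theorem reduces the problem to a polytope. They also noted, using [Sch18], that some other orbitopes have no semidefinite description at all. For $n\ge3$ the action of $SU(n)\times SU(n)$ on matrices is not polar, and the supporting inequalities of $SU(n)$ depend on $n-1$ continuous parameters even modulo symmetry. Linear optimization over $SU(n)$ was studied in [MT96], but we know of no earlier semidefinite description of subexponential size.

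We give a description of polynomial size. It suffices to write all the supporting inequalities as sums of squares from one function space of polynomial dimension. Each of them is a sum of squares of combinations of minors, but the minors span a space of exponential dimension. We use instead the Schur complements of the matrix in polynomially many random bases. These maps between unitary groups, and the resulting factorization of the determinant, come from Neretin [Ner02]; see also [BHNY08]. Our use of partitions into polynomially many cells follows the link between lifts and communication protocols [FFGT15].

Section II reduces the problem to one family of inequalities. Section III proves the Taylor formula. Section IV derives the sums of squares and the main result, Theorem 1. Section V returns to pruning.

We use the following notation. The Euclidean and Frobenius norms are written $\|\cdot\|$, and $1$ also denotes an identity matrix. For index sets $I,J$, the submatrix of $Z$ with rows $I$ and columns $J$ is $Z_{IJ}$. We put $Z_I=Z_{II}$, $w_I=\det Z_I$ and $H=\{1,2\}$. For a square matrix $B$, let $|B|_*^2=\|B\|^2+|\operatorname{tr}B|^2$. For a polynomial or power series $q$, the sum of the moduli of its coefficients is $[q]$. Positive constants $c,C$ may change from line to line and never depend on $n$.

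## II. PRUNING OVER THE SPECIAL UNITARY GROUP

### A. Problem class

Given real affine functions $\omega_0,\dots,\omega_m$ of a matrix $X$, the *importance metric* of $\omega_0$ is
$$\delta_0=\max_{X\in SU(n)}\ \min_{1\le i\le m}\ \omega_i(X)-\omega_0(X).\tag{1}$$
If $\delta_0\le0$, removing $\omega_0$ does not change the lower envelope on $SU(n)$.

A *semidefinite lift of size $r$* of a convex set is a representation of it as a linear image of an affine slice of the cone of positive semidefinite $r\times r$ matrices. We seek such a lift of $\operatorname{conv}SU(n)$.

### B. Principle of the construction

The following criterion is standard [Las09, GPT13].

**Lemma 1.** *Let $\mathcal U$ be an $r$-dimensional space of real functions on $SU(n)$. The cone of sums of squares of elements of $\mathcal U$ is closed. If it contains every affine function that is nonnegative on $SU(n)$, then $\operatorname{conv}SU(n)$ has a lift of size $r$.*

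The lift consists of the linear forms $\tilde{\mathbb E}$ on the span of $\mathcal U\cdot\mathcal U$ with $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}h^2\ge0$ for all $h\in\mathcal U$. It projects by $\tilde{\mathbb E}\mapsto\tilde{\mathbb E}X$.

We consider families of functions of $X\in SU(n)$, defined for all large $n$ and depending on arbitrary parameters. A family is *small* if its members span a space of dimension $n^{O(1)}$. Linear combinations, conjugates and products of boundedly many factors from small families are small.

We write $f\unlhd g$ if $g-f$ is a finite sum of terms $|h|^2$ with $h$ in a small family, and we call such a sum a *certificate*. For a number $a\ge0$, the notation $|h|\unlhd a$ means $|h|^2\unlhd a^2$. The exponent in $n^{O(1)}$ may depend on constants fixed before $n$, such as $\varepsilon$ and $L$ below.

We use three rules freely.

1. Certificates can be added and multiplied. The inequality $2\operatorname{Re}\bar fg\unlhd\lambda|f|^2+|g|^2/\lambda$ holds for $\lambda>0$. The Cauchy–Schwarz inequality holds with $\unlhd$, by Lagrange's identity.

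2. A function is *listed* if it belongs to a list of $n^{O(1)}$ functions fixed independently of the parameters. A listed matrix function that is pointwise positive semidefinite has a listed square root, so its quadratic form is $\unrhd0$. A *partition* always has $n^{O(1)}$ cells with listed indicator functions. It suffices to give a certificate on each cell.

3. Let $\xi$ be a tuple of boundedly many listed real functions with $|\xi_i|\le1$ on a cell. The polynomials $q(\xi)$ of degree $n^{O(1)}$ form a small family, and $|q(\xi)|\unlhd[q]$ on that cell.

### C. Supporting inequalities

For $0<\theta<\pi$, let
$$t_\theta(z)=\cot\theta\,(1-\operatorname{Re}z)-\operatorname{Im}z=\frac{\cos\theta-\operatorname{Re}(e^{-i\theta}z)}{\sin\theta}.$$
Then $t_{\pi-\theta}(\bar z)=-t_\theta(z)$ and $t_\theta(e^{2i\theta}\bar z)=t_\theta(z)$.

**Lemma 2.** *Let $Z\in U(n)$, let $I,J$ be disjoint, and let $a,b,d>0$ have sum $\pi$. With $e_I=\bigwedge_{i\in I}e_i$, define the unit vectors*
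$$\eta_0=e_I\wedge e_J,\qquad\eta_1=(Ze_I\wedge e_J)\oplus\eta',\qquad\eta_2=Ze_I\wedge Ze_J,$$
*where $\eta'$ lies in an additional orthogonal summand and $\|\eta'\|^2=1-\det(1-Z_{JI}^*Z_{JI})$. Put*
$$\mathcal S=t_a(w_I)+t_b(w_J)+t_d(\bar w_{I\cup J}),\qquad u=\sin b\,\eta_0-e^{-ia}\sin d\,\eta_1+e^{-i(a+b)}\sin a\,\eta_2.$$
*Then $2\sin a\sin b\sin d\;\mathcal S=\|u\|^2$, and*
$$\big(\sin d\;t_d(\bar w_{I\cup J})\big)^2\le\frac{2(\sin a+\sin b)^2}{\sin a\sin b}\,\sin d\;\mathcal S.\tag{2}$$
*If $I$ and $J$ are singletons, (2) holds with $\unlhd$.*

*Proof.* We have $\eta_0^*\eta_1=w_I$, $\eta_1^*\eta_2=w_J$ and $\eta_2^*\eta_0=\bar w_{I\cup J}$. The identity follows by expanding $\|u\|^2$ and using
$$\sin^2a+\sin^2b+\sin^2d=2\sin a\sin b\sin d\,(\cot a+\cot b+\cot d).$$
Let $u'$ be $u$ with the sign of its middle term reversed. Then
$$\operatorname{Re}u^*u'=2\sin a\sin b\sin d\;t_d(\bar w_{I\cup J}),\qquad\|u'\|\le2(\sin a+\sin b).$$
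Cauchy–Schwarz gives (2). If $J$ is a singleton we may take $\eta'=Z_{JI}^*$. If $I$ is one too, all the vectors have degree at most two in $Z,\bar Z$. ∎

By induction, for positive angles with $\theta_I:=\sum_{j\in I}\theta_j<\pi$,
$$\sum_{j\in I}t_{\theta_j}(Z_{jj})\ge t_{\theta_I}(w_I).\tag{3}$$
The difference is a sum of squares of polynomials of degree at most $n$.

From now on the parameters are matrices $A,B\in U(n)$ with $\det AB=1$, and angles $\theta_1\ge\dots\ge\theta_n>0$ with sum $\pi$. We put
$$Z=AXB,\qquad s=\sum_{j=1}^nt_{\theta_j}(Z_{jj}).$$
Jacobi's identity gives $w_{I^c}=\bar w_I$ on $SU(n)$. Hence (3), with $I=\{1,\dots,n-1\}$, shows that $s$ is a sum of squares of polynomials of degree at most $n$.

**Lemma 3.** *Every affine function that is nonnegative on $SU(n)$ lies in the closed convex cone generated by the constant $1$, the functions $1-\operatorname{Re}Z_{jj}=\frac12\|(Z-1)e_j\|^2$, and the functions $s$.*

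*Proof.* By density, it suffices to treat $\operatorname{Re}\operatorname{tr}M(Y-X)$, where $\det M\notin\mathbb R$ and $Y$ maximizes $\operatorname{Re}\operatorname{tr}MX$ on $SU(n)$. First-order optimality gives $MY=M'-i\tau$, with $M'$ Hermitian and $\tau$ real. Here $\tau\ne0$, since $\det M\notin\mathbb R$.

Suppose $\tau>0$. After diagonalizing $M'$, the function becomes $\tau\sum t_{\theta_j}(Z_{jj})$, for some $\theta_j\in(0,\pi)$. If $\sum\theta_j>\pi$, choose $0<\theta_j'<\theta_j$ with sum $\pi$. At $Z=\operatorname{diag}(e^{2i\theta_j'})$ the $j$th term equals $2\sin^2\theta_j'\,(\cot\theta_j-\cot\theta'_j)<0$, a contradiction. Thus $\sum\theta_j\le\pi$. Increasing the angles until their sum is $\pi$ subtracts nonnegative multiples of the functions $1-\operatorname{Re}Z_{jj}$.

If $\tau<0$, argue with $\bar Z$ and then use $t_\theta(\bar z)=t_\theta(e^{2i\theta}z)$. ∎

Our task is therefore to prove $s\unrhd0$. The function $s$ vanishes at $Z=1$ and at $Z'=\operatorname{diag}(e^{2i\theta_j})$. Define
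$$Q=\sum_j\frac{\|(Z-1)e_j\|^2}{2\theta_j},\qquad Q'=\sum_j\frac{\|(Z-Z')e_j\|^2}{2\theta_j}.$$
The symmetry $Z\mapsto Z'\bar Z$ preserves $s$ and exchanges $Q$ with $Q'$. Define also
$$\Theta=\sum_{j\ge3}\theta_j,\qquad w=\overline{\det Z_H},\qquad P=\sin\Theta\;t_\Theta(w),\qquad\mathcal S=t_{\theta_1}(Z_{11})+t_{\theta_2}(Z_{22})+t_\Theta(w).$$
Lemma 2 gives $\mathcal S\unrhd0$. The next lemma concerns ordinary pointwise inequalities on $SU(n)$.

**Lemma 4.** *(i) If $\Theta\ge\Theta_0>0$, then $s\ge c\min(Q,Q')$, with $c$ depending only on $\Theta_0$.*

*(ii) If $\Theta\le1/10$, then $\Theta s\ge cP^2$.*

*Proof.* (i) Let $I_1,I_2,I_3$ be the residue classes of the indices modulo 3. Their angle sums $a_k$ are at least $\Theta_0/3$. Apply (3) on each class with the angles $\lambda\theta_j$, where $\lambda=1+\Theta_0/10$. We have $\cot\theta_j-\cot\lambda\theta_j\ge c/\theta_j$, and Lemma 2 gives $\sum t_{a_k}(w_{I_k})\ge0$. Hence
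$$cQ\le s+C\sum_k(1-\operatorname{Re}w_{I_k}).$$
This proves the claim unless $s$ is below a small constant.

In that case, apply Lemma 2 to each ordered pair of classes. We get $\|u\|^2\le Cs$, so $\|\eta'\|^2\le Cs$. Every off-diagonal block of $Z$ therefore has squared norm at most $Cs$, and $1-|w_{I_k}|^2\le Cs$.

Thus $\eta_1$ and $\eta_2$ are within $C\sqrt s$ of unimodular multiples of $\eta_0$. Up to an error $C\sqrt s$, the three terms of $u$ form a plane triangle with sides $\sin a_k$. Its angles are bounded away from zero, so it is stably determined up to rotation and reflection. It follows that $(w_{I_k})_k$ is within $C\sqrt s$ of $(1,1,1)$ or of $(e^{2ia_k})_k$.

In the first case $2(1-\operatorname{Re}w_{I_k})=|1-w_{I_k}|^2+1-|w_{I_k}|^2\le Cs$, so $Q\le Cs$. In the second case the symmetry gives $Q'\le Cs$.

(ii) By (3), $s-\mathcal S=\sum_{j\ge3}t_{\theta_j}(Z_{jj})-t_\Theta(w)\ge0$. If $\theta_2>\Theta/2$, then $\sin\theta_2\le\sin\theta_1\le3\sin\theta_2$, and (2) gives
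$$P^2\unlhd C\Theta\mathcal S.\tag{4}$$
Otherwise, split $\{3,\dots,n\}$ into two sets with angle sums in $[\Theta/4,3\Theta/4]$. Then (3) and (2), with $d=\pi-\Theta$, give $P^2\le C\Theta(s-\mathcal S)$. ∎

## III. EXPANSION OF THE DETERMINANT

### A. Random elimination

A *seed* is a pair $(U,U')\in U(n)^2$. For $X\in U(n)$ put $W=UXU'$. Let $D_k$ be the projection onto the last $n-k$ coordinates, and let $G_k=(1+D_kW)^{-1}$ whenever this inverse exists. Define:

- $T_k$, the leading $k\times k$ block of $WG_k$, and $\gamma_k$, its last diagonal entry;
- $\Psi_k$, the first $k$ columns of $U'G_k$;
- $K_k=U'(1-G_k)U'^*$.

In block form, $T_k=W_{11}-W_{12}(1+W_{22})^{-1}W_{21}$. Block multiplication shows that $T_k$ is unitary and that the first $k$ rows of $WG_k$ are $T_k\Psi_k^*U'$. Together with the rank-one update formula for $G_{k-1}$, it gives
$$\Psi_k\Psi_k^*=1-K_k-K_k^*,\qquad K_{k-1}-K_k=\frac{\Psi_ke_ke_k^*T_k\Psi_k^*}{1+\gamma_k}.\tag{5}$$
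Computing $\det(T_k+e_ke_k^*)$ in two ways gives $(1+\bar\gamma_k)\det T_k=(1+\gamma_k)\det T_{k-1}$. Hence, for any $L$,
$$\det W=\det T_L\prod_{k>L}\frac{1+\gamma_k}{1+\bar\gamma_k}.\tag{6}$$

The vectors $\Psi_ke_i$ and $\Psi_kT_k^*e_i$ are said to be *of level $k$*. Fix a constant $L\ge L_0$, where $L_0$ is a large absolute constant. A *sample* is a finite sequence of seeds, and $\operatorname{avg}$ is the average over it.

A sample is *regular for $X$* if $\|K_k\|\le n^C$ for all its seeds and all $k\ge L$, and if
$$\operatorname{avg}|x^*v|^2\le\frac{C\|x\|^2}k,\qquad\operatorname{avg}|v'^*Bv|^2\le\frac{C|B|_*^2}{k^2},\tag{R1}$$
$$\operatorname{avg}|\operatorname{tr}(K_l-K_k)B|^2\le C\Big(\frac1l-\frac1k\Big)|B|_*^2,\tag{R2}$$
$$\operatorname{avg}|x^*v|^2\,|\operatorname{tr}K_kB|^2\le\frac{C\|x\|^2|B|_*^2}{k^2},\tag{R3}$$
$$\operatorname{avg}\sum_{k>L}|\gamma_k|^4\le\frac CL.\tag{R4}$$
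These bounds are required for all $L\le l\le k\le n$, all $v,v'$ of level $k$, all vectors $x$ and all matrices $B$. The constant $C$ is absolute.

**Lemma 5.** *There are $n^{O(1)}$ samples of size $n^{O(1)}$ and a partition of $SU(n)$ with the following property. For each cell and all $Y,Y'\in U(n)$, one of the samples is regular for $Y$, for $Y'$, and for every $X$ in the cell.*

*Proof.* Fix $X$ and draw a seed from Haar measure. Then $W$ and $U'$ are independent Haar matrices. The last $n-k$ rows of $W$ determine $G_k$, and given these rows $T_k$ is Haar on $U(k)$. Also, the law of $\Psi_k^*\Psi_k$ is invariant under unitary conjugation. These two facts follow by multiplying $W$ by $U(k)\oplus1$ on the left and on the right.

Averaging over the phase of $T_k$ shows that $e_k^*T_k/(1+\gamma_k)$ has conditional mean zero. By (5), $K_k$ is a martingale as $k$ decreases, and $K_n=0$. Put
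$$m_k=\|\Psi_k\|^2=n-2\operatorname{Re}\operatorname{tr}K_k.$$
Condition on the eigenvalues of $\Psi_k^*\Psi_k$. A vector $v$ of level $k$ then has the norm of the image under $\Psi_k$ of a uniform unit vector, so $k\|v\|^2/m_k$ has bounded moments of each fixed order. The density of $\gamma_k$ is proportional to $(1-|z|^2)^{k-2}$, so $|1+\gamma_k|^{-1}$ has a bounded 24th moment for $k\ge L_0$. By Hölder's inequality, the norm of the rank-one matrix $K_{k-1}-K_k$ is at most $C\|m_k\|_{L^8}/k$ in $L^8$.

Burkholder's inequality [Bur88] gives $\|\sum d_j\|_{L^8}\le C(\sum\|d_j\|_{L^8}^2)^{1/2}$ for martingale differences in a Hilbert space. Therefore
$$\|m_k\|_{L^8}\le n+C\Big(\sum_{j>k}\|m_j\|_{L^8}^2/j^2\Big)^{1/2}.$$
Downward induction gives $\|m_k\|_{L^8}\le2n$ for $k\ge L_0$. Thus, in $L^8$, the variable $\|v\|^2$ is at most $Cn/k$, and $|K_l-K_k|_*$ is at most $Cn(1/l-1/k)^{1/2}$.

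For fixed $x,y,K,B$ and Haar $U'$ we have
$$\mathbb E|x^*U'y|^4\le C\frac{\|x\|^4\|y\|^4}{n^2},\qquad\mathbb E|\operatorname{tr}U'KU'^*B|^4\le C\frac{|K|_*^4|B|_*^4}{n^4}.$$
For the second bound, first remove the scalar parts of $K$ and $B$. The Weingarten formula [CS06] then expresses the moment as a bounded sum of products of traces, with coefficients $O(n^{-4})$. A trace of one factor vanishes. A trace of several factors is at most the product of their norms.

This proves (R1)–(R3) for the Haar average. The bound (R4) follows from $\mathbb E|\gamma_k|^4\le2/k^2$.

These conditions involve $n^{O(1)}$ coefficients of Hermitian forms, each with variance $n^{O(1)}$. By the inequalities of Chebyshev and Markov, a random sample of size $n^{O(1)}$ is regular for $X$ with probability at least $1-n^{-4}$. Since $\|K_k\|\le n^C$, regularity persists on a ball of radius $n^{-O(1)}$ around $X$, with larger constants. It is thus enough to treat a net of $U(n)$ with $\exp(O(n^2\log n))$ points.

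Draw an $n^3\times n^3$ array of independent samples. For a fixed net point, some row consists entirely of regular samples, except with probability at most $2^{-n^3}$. For a fixed row and a fixed pair of net points, some sample of the row is regular for both, with the same bound on failure. A union bound gives an array for which all these events occur. Partition $SU(n)$ according to the first row that is entirely regular for $X$. ∎

### B. Fixed base point

Let $Y\in U(n)$, and let $\rho$ be positive definite with $\operatorname{tr}\rho\le C$. Put
$$E=Y^*X-1,\qquad\Lambda=\|(X-Y)\rho^{-1/2}\|^2.$$
Then $|E|_*^2\unlhd C\Lambda$.

Work on a cell of Lemma 5, with a sample regular for $Y$ and for the cell. Discard the seeds for which $|\gamma_k(Y)|>1/2$ for some $k>L$. By (R4), at most a tenth are discarded. Averages are now taken over the remaining seeds.

For a function $h$ of $X$ and of the seed, write:

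- $h=O_2(\alpha)$ if $\operatorname{avg}|h|^2\unlhd C\alpha^2\Lambda$;
- $h=O_1(\beta)$ if $\operatorname{avg}\operatorname{Re}(gh)\unlhd C\beta\Lambda$ for every small family $g$ with $|g|\unlhd1$, where $g$ may depend on the seed.

Both kinds of bound add under sums and are preserved by bounded multipliers. Also $O_2(\alpha)O_2(\alpha')=O_1(\alpha\alpha')$. Finally,
$$|h|\unlhd C\ \text{ and }\ h=O_2(\alpha)+O_1(\beta)\quad\Longrightarrow\quad h=O_2(\alpha+\sqrt\beta).\tag{7}$$
Indeed, $h=\ell+r$ implies $|h|^2=|\ell|^2+2\operatorname{Re}\bar hr-|r|^2$.

**Proposition 1.** *Let $S=T_L(Y)^*T_L(X)$ and $\Phi=\det(Y^*X)/\det S$. With constants independent of $L$,*
$$\operatorname{tr}E=\operatorname{tr}(S-1)+\Phi-1+O_1(L^{-1/4}),\qquad\Phi-1=O_2(L^{-1/8}).$$
*Moreover, $\operatorname{avg}\|S-1\|^2\unlhd C_L\Lambda$.*

*Proof.* Quantities without an argument are evaluated at $Y$. Those evaluated at $X$ are listed. Two applications of the resolvent identity give
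$$T_k(X)-T_k=T_k\Psi_k^*E\Psi_k+T_k(X)\Psi_k(X)^*E^*K_kE\Psi_k.\tag{8}$$

*The remainder.* Let $u$ be of level $k$ at $X$, and $v$ of level $k$ at $Y$. We claim that
$$u^*E^*K_kEv=O_1(k^{-3/2}).\tag{9}$$
Put $F=E\rho^{-1/2}$, and write $K_k=K^\circ+\kappa1$ with $\operatorname{tr}K^\circ=0$. By duality, (R3) gives
$$\|\operatorname{avg}\,a\,(x^*v)K^\circ\|^2+|\operatorname{avg}\,a\,(x^*v)\kappa|^2\le Ck^{-2}\|x\|^2\operatorname{avg}|a|^2$$
for arbitrary scalars $a$ indexed by the seeds. This is an inequality between Hermitian forms in $a$, so it holds with $\unlhd$ when $a$ is a small family.

Given $|g|\unlhd1$, consider the tensors
$$\mathcal M=\operatorname{avg}\,g\,\overline{\rho^{1/2}u}\otimes K^\circ\otimes\rho^{1/2}v,\qquad\mathcal M'=\operatorname{avg}\,g\kappa\,\overline{\rho^{1/2}u}\otimes\rho^{1/2}v.$$
Sum the preceding inequality over the columns $x$ of $\rho^{1/2}$ and over the entries $a$ of $g\,\overline{\rho^{1/2}u}$. By (R1) at $X$ and rule 2,
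$$\|\mathcal M\|^2+\|\mathcal M'\|^2\unlhd Ck^{-2}\operatorname{avg}\|\rho^{1/2}u\|^2\unlhd Ck^{-3}.$$
Now $\operatorname{avg}\,g\,u^*E^*K_kEv=\operatorname{tr}F^*F'$, where $F'$ is the sum of a contraction of $\mathcal M$ with $F$ and one of $\mathcal M'$ with $F$. Cauchy–Schwarz gives $\|F'\|^2\unlhd Ck^{-3}\|F\|^2$. Since $\|F\|^2=\Lambda$, rule 1 with $\lambda=k^{-3/2}$ proves (9).

*The matrix $S$.* By (R1) and (7)–(9), every entry of $T_k(X)-T_k$ is $O_2(k^{-3/4})$. This proves the bound on $\|S-1\|^2$. Applying (9) to $L$ terms, we also get
$$\operatorname{tr}(S-1)=\operatorname{tr}(1-K_L-K_L^*)E+O_1(L^{-1/2}).\tag{10}$$

*The phase $\Phi$.* Put $x_k=(\gamma_k(X)-\gamma_k)/(1+\gamma_k)$ and $\phi_k=(1+x_k)/(1+\bar x_k)$. By (6), $\Phi=\prod_{k>L}\phi_k$. A product of consecutive $\phi_k$ is unimodular and is a constant times a listed function. From $\phi_k-1=x_k-\bar x_k\phi_k$, together with (5), (8) and (9), we obtain
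$$\phi_k-1=O_2(k^{-3/4}),\qquad\phi_k-1=\ell_k+O_1(k^{-3/2}),\qquad\ell_k=2i\operatorname{Im}\operatorname{tr}(K_{k-1}-K_k)E.$$

Split $\{L+1,\dots,n\}$ into consecutive intervals $I$. An interval starting at $k_I$ has length $\lfloor k_I^{1/4}\rfloor$, except that the last may be shorter. Then $\sum_Ik_I^{-\alpha}\le C_\alpha L^{3/4-\alpha}$ for $\alpha>3/4$.

Let $\phi_I$ and $\ell_I$ be the product and the sum over $I$. Telescoping twice, with all indices in $I$,
$$\phi_I-1=\sum_k(\phi_k-1)+\sum_{j<k}(\phi_j-1)(\phi_k-1)\prod_{i<j}\phi_i=\ell_I+O_1(k_I^{-1}).$$
By (R2), $\ell_I=O_2(k_I^{-7/8})$.

Let $\Phi_I$ be the product over the intervals before $I$. Telescoping over these intervals gives $\Phi_I-1=O_2(L^{-1/8})+O_1(L^{-1/4})$. By (7), $\Phi_I-1=O_2(L^{-1/8})$, and the same holds for $\Phi$. Therefore
$$\Phi-1=\sum_I\ell_I+\sum_I\ell_I(\Phi_I-1)+O_1(L^{-1/4})=2i\operatorname{Im}\operatorname{tr}K_LE+O_1(L^{-1/4}).$$

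Add this to (10) and use $E+E^*=-E^*E$. The main terms sum to $\operatorname{tr}E+\operatorname{tr}K_L^*E^*E$. By duality and (R2), the traceless part and the scalar coefficient of $\operatorname{avg}gK_L^*$ have squared norms $\unlhd C/L$. Thus $\operatorname{tr}K_L^*E^*E=O_1(L^{-1/2})$, as in the proof of (9). ∎

The same proof gives these inequalities pointwise at every unitary $X$ for which the sample is regular.

### C. Moving base point

We shall also need to expand the determinant around a point that depends on $X$. In the next statement there is no average over seeds.

**Proposition 2.** *There is an absolute constant $C_*$ with the following property. Let $\xi$ be as in rule 3. Let $Y=Y(\xi)$ be a matrix polynomial of degree $n^{O(1)}$, with $[Y-Y_0]\le n^{-C_*}$ entrywise for some $Y_0\in U(n)$. Then, on the cell,*
$$\mathcal R(Y):=\det X-\det Y-\operatorname{tr}\big(\operatorname{adj}(Y)(X-Y)\big)=O_1(1)$$
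*relative to $\Lambda=\|(X-Y)\rho^{-1/2}\|^2+n^C\|Y^*Y-1\|^2$.*

*Proof.* Replacing $\rho$ by $\rho+1/n$ decreases $\Lambda$ in the order $\unlhd$. So we may assume that the eigenvalues of $\rho$ are at least $1/n$.

We first allow certificates made of *fractions*. These are small families divided by a polynomial $\mathcal D(\xi)$ of degree $n^{O(1)}$ with $[\mathcal D-1]\le1/2$. Since $\mathcal D$ divides $1-(1-\mathcal D)^m$, we may arrange $[\mathcal D-1]\le2^{-m}$ for any $m=n^{O(1)}$. In particular, $n^{O(1)}$ fractions have a common denominator of this kind. By rule 3, a fraction $q$ depending on $\xi$ alone satisfies $|q|\unlhd2[q]$.

Let $M=Y_0^*Y$, let $N=(M-1)(M+1)^{-1}$, and let $N'$ be the skew-Hermitian part of $N$. Then $\tilde Y=Y_0(1+N')(1-N')^{-1}$ is a unitary matrix of fractions. Since
$$N-N'=(M^*+1)^{-1}(Y^*Y-1)(M+1)^{-1},$$
we have $\|Y-\tilde Y\|^2\unlhd n^C\|Y^*Y-1\|^2$.

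Take $L=L_0$ and select the seeds as in Proposition 1 for $Y_0$. At $\tilde Y$, the quantities $T_k,\Psi_k,K_k,(1+\gamma_k)^{-1}$ are fractions. Their entries differ from their values at $Y_0$ by at most $n^{C-C_*}$ in the norm $[\cdot]$. Identities (5), (6) and (8) hold exactly at $\tilde Y$.

In the terms that are linear or quadratic in $E=\tilde Y^*X-1$, replace these coefficients by their values at $Y_0$. For $C_*$ large, this costs $O_2(n^{-10})$ or $O_1(n^{-10})$ respectively. Hence the proof of Proposition 1 applies to $\tilde Y$. It gives
$$\det(1+E)-1-\operatorname{tr}E=(\Phi-1)(\det S-1)+\big(\det S-1-\operatorname{tr}(S-1)\big)+O_1(1)=O_1(1).$$
Thus $\mathcal R(\tilde Y)=O_1(1)$.

Along the segment $Y_\tau$ from $\tilde Y$ to $Y$, the derivative of $\mathcal R(Y_\tau)$ is minus the Hessian of $\det$ at $Y_\tau$, applied to $Y-\tilde Y$ and $X-Y_\tau$. Its coefficients are minors of $Y_\tau$, which are bounded in the norm $[\cdot]$. Therefore $\mathcal R(Y)=O_1(1)$, with fractions. In other words, for every $|g|\unlhd1$ there is an ordinary certificate
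$$|\mathcal D|^2\big(C\Lambda-\operatorname{Re}g\mathcal R(Y)\big)\unrhd0,\qquad[\mathcal D-1]\le2^{-m}.\tag{11}$$

It remains to remove $\mathcal D$. By [MV97], the determinant is an entry of a product $M_1(X)\cdots M_r(X)$ of affine matrices whose number, size and coefficients are $n^{O(1)}$. Put $\Delta_a=M_a(X)-M_a(Y)$. Then $\mathcal R(Y)$ is the corresponding entry of
$$\sum_{a<b}M_1(X)\cdots M_{a-1}(X)\,\Delta_a\,M_{a+1}(Y)\cdots M_{b-1}(Y)\,\Delta_b\,M_{b+1}(Y)\cdots M_r(Y).$$
The products evaluated at $X$ are listed, and those evaluated at $Y$ are polynomials in $\xi$. This gives the crude bound $\mathcal R(Y)=O_1(2^{n^C})$ without fractions.

For $m$ a large enough power of $n$, it follows that $(1-|\mathcal D|^2)(C\Lambda-\operatorname{Re}g\mathcal R(Y))\unrhd-\Lambda$. Adding (11) completes the proof. ∎

Since $Y$ and $\rho$ are arbitrary, both propositions also apply with $Z=AXB$ in place of $X$.

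## IV. CONVEXIFICATION OF THE SPECIAL UNITARY GROUP

We now prove $s\unrhd0$. A certificate with a small additive error suffices away from the zeros of $s$. Near the zeros we use the Taylor formulas of Section III.

### A. Approximate certificates

The first lemma is a form of leverage score sampling [DMM06].

**Lemma 6.** *Fix $d$ and $\varepsilon>0$. Let $\mathcal L$ be a space of $n\times n$ matrices of dimension at most $d$, with orthogonal projection $p_{\mathcal L}$. For large $n$ there is a random linear map $\Gamma$ into $\mathcal L$, of norm $n^{O(1)}$, that reads boundedly many entries of its argument and satisfies*
$$\mathbb E\|\Gamma E-p_{\mathcal L}E\|^2\le\varepsilon\|E-p_{\mathcal L}E\|^2\qquad\text{for all }E.$$

*Proof.* We may assume $\dim\mathcal L=d\ge1$. Let $b_a$ be the projection of the matrix unit at position $a$. Draw $d'$ independent positions with probabilities $\|b_a\|^2/d$, and let $\Gamma_0E$ be the mean of $dE_ab_a/\|b_a\|^2$. This estimates $p_{\mathcal L}E$ without bias and with variance at most $d\|E\|^2/d'$.

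For $d'$ a large constant, with probability at least $1/2$ all the sampled $b_a$ have norm at least $n^{-2}$ and $\Gamma_0|_{\mathcal L}$ is within $1/2$ of the identity. Condition on this event, and put $\Gamma=(\Gamma_0|_{\mathcal L})^{-1}\Gamma_0$. The bound follows with constant $8d/d'$. ∎

The conclusion is an inequality between Hermitian forms, so it holds with $\unlhd$. When applying it to $Z-1$, we transport $\mathcal L$ through the isometry $X\mapsto AXB$. The entries that are read are then entries of $X$, which are listed.

Let $\rho=\operatorname{diag}(\rho_j)$ be positive with $1\le\operatorname{tr}\rho\le4$, and put $Q_\rho=\sum(1-\operatorname{Re}Z_{jj})/\rho_j$. Call a function *tame* if it has the form
$$b(Z_H)+\sum_j\Big(h_j\frac{1-\operatorname{Re}Z_{jj}}{\rho_j}-\lambda_j\operatorname{Im}Z_{jj}\Big),$$
where $c\le h_j\le C$, $|\lambda_j|\le C$, and $b$ is a real polynomial with bounded degree and coefficients. By rule 1, a tame function is $\unrhd cQ_\rho-C$.

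**Proposition 3.** *Let $f_1,f_2$ be tame, with $\max(f_1,f_2)\ge0$ on $SU(n)$. If $f\unrhd f_1$ and $f\unrhd f_2$, then $f\unrhd-\varepsilon$ for every fixed $\varepsilon>0$.*

*Proof.* Fix a small $\delta>0$. Let $\mathcal U$ be a space of dimension $n^{O(1)}$ that contains the functions in all the certificates used below, for all parameter values. Let $\tilde{\mathbb E}$ be a linear form with $\tilde{\mathbb E}1=1$ that is positive on nonzero squares from $\mathcal U$. By duality and the closedness in Lemma 1, it suffices to prove $\tilde{\mathbb E}f\ge-C\delta^{0.1}$. Since $f\unrhd cQ_\rho-C$, we may assume $\tilde{\mathbb E}Q_\rho\le C$.

A partition, possibly chosen at random, writes $\tilde{\mathbb E}$ as a mixture of the conditional forms $\tilde{\mathbb E}_\alpha h=\tilde{\mathbb E}(1_\alpha h)/\tilde{\mathbb E}1_\alpha$. We condition in two stages.

Let $I=\{j:\rho_j\ge\delta\}$, so that $|I|\le4/\delta$. Apply Lemma 6 to $Z-1$ and the matrices supported on $I\times I$, and partition finely according to the entries read. This gives constant matrices $\zeta_\alpha$ that approximate $Z_I$. Let $g_\alpha$ be a unitary polar factor of $\zeta_\alpha$, and put $Y_\alpha=g_\alpha\oplus1$.

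Next apply Proposition 1 at $Y_\alpha$, for which $\Lambda\unlhd CQ_\rho+C\delta^{-2}$. Choose a seed at random and partition finely according to $T_L(X)$, so that $S$ is close to a constant $S_\alpha\in U(L)$. In the $O_1$ bound, use multipliers that are constant on cells. If $L$ is large and the other accuracies are small in terms of $\delta$, then each of
$$\tilde{\mathbb E}_\alpha\|Z_I-\zeta_\alpha\|^2,\qquad|\operatorname{tr}(S_\alpha-1)-\tilde{\mathbb E}_\alpha\operatorname{tr}(Y_\alpha^*Z-1)|,\qquad|\det S_\alpha\det g_\alpha-1|$$
has mean at most $\delta^{10}$ over $\alpha$.

Outside a set of $\alpha$ of probability $O(\delta^{0.1})$, these three quantities are at most $\delta^9$ and $\tilde{\mathbb E}_\alpha Q_\rho\le\delta^{-0.1}$. On the exceptional set we use $f\unrhd-C$. Fix an $\alpha$ outside it.

We have $\sum_{j\notin I}\tilde{\mathbb E}_\alpha\|(Z-1)e_j\|^2\le2\delta^{0.9}$. The matrix $\tilde{\mathbb E}_\alpha(1-Z_I^*Z_I)$ is positive semidefinite, and its trace $\tilde{\mathbb E}_\alpha\|Z_{II^c}\|^2$ obeys the same bound. Hence $\zeta_\alpha-g_\alpha$ has trace norm $O(\delta^{0.9})$.

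Put $a_j=\tilde{\mathbb E}_\alpha\operatorname{Im}Z_{jj}$ for $j\notin I$. Then $\operatorname{tr}(S_\alpha-1)=i\sum a_j+O(\delta^{0.9})$. The real part shows that the eigenangles of $S_\alpha$ have sum of squares $O(\delta^{0.9})$. Therefore $\det S_\alpha=\exp(i\sum a_j)+O(\delta^{0.9})$. For some real $\kappa=O(\delta^{0.9})$, the matrix
$$Z_\alpha=\big(g_\alpha\oplus\operatorname{diag}(e^{ia_j})\big)e^{i\kappa\rho}$$
thus lies in $SU(n)$.

We compare $f_i(Z_\alpha)$ with $\tilde{\mathbb E}_\alpha f_i$ term by term.

- For $j\notin I$, we have $1-\cos a_j\le a_j^2/2\le\tilde{\mathbb E}_\alpha(1-\operatorname{Re}Z_{jj})$.
- In the columns of $I$, replacing $Z$ by $g_\alpha$ increases $(\tilde{\mathbb E}_\alpha\sum h_j\|(Z-1)e_j\|^2/\rho_j)^{1/2}$ by at most $C\delta^{0.4}$. The factor $e^{i\kappa\rho}$ changes it by $O(\delta^{0.9})$. This quantity is itself $O(\delta^{-0.05})$.
- The terms $\operatorname{Im}Z_{jj}$ change by $O(\delta^{0.9})$ in total.
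- The term $b$ changes by $O(\delta^{0.45})$, because $\tilde{\mathbb E}_\alpha\|Z-Z_\alpha\|^2=O(\delta^{0.9})$.

Hence $\tilde{\mathbb E}_\alpha f\ge\max_if_i(Z_\alpha)-C\delta^{0.35}\ge-C\delta^{0.35}$. Averaging over $\alpha$ finishes the proof. ∎

### B. The case of $\Theta$ bounded below

**Proposition 4.** *For every fixed $\Theta_0>0$, we have $s\unrhd0$ whenever $\Theta\ge\Theta_0$.*

*Proof.* Constants may depend on $\Theta_0$. Take $\rho_j=\theta_j$ and $E=Z-1$.

*Separating the two zeros.* We have $|\operatorname{tr}(Z'-1)|\ge c$. Indeed, the imaginary part is at least 4 if $\theta_1\le\pi/4$, and otherwise the real part is at most $-2\sin^2\theta_1\le-c$.

Take a sample regular for both base points $1$ and $Z'$, and evaluate Proposition 1, with base $1$, at $Z'$. For a large fixed $L$, at least half the seeds are kept for both base points and satisfy $\|T_L(1)-T_L(Z')\|\ge c$.

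For each such seed, partition finely according to $T_L(X)$. Mark the cells whose center is closer to $T_L(Z')$ than to $T_L(1)$. Let $\chi$ be the average, over these seeds, of the indicator of the marked cells. The last bound of Proposition 1 gives
$$0\unlhd\chi\unlhd CQ,\qquad0\unlhd1-\chi\unlhd CQ'.$$
Put $N=(1-\chi)Q+\chi Q'\unrhd0$. Since $Q'\unlhd2Q+C$ and $Q\unlhd2Q'+C$, we get $N\unlhd CQ$ and $N\unlhd CQ'$.

For small $c$, the functions $s-cQ$ and $s-cQ'$ are tame. Only $\theta_1$ and $\theta_2$ can exceed $\pi/3$, and the corresponding terms can then be adjusted within $b(Z_H)$. Lemma 4(i) and Proposition 3 give
$$s\unrhd cN-\varepsilon'\qquad\text{for every fixed }\varepsilon'>0,\tag{12}$$
with $c$ independent of $\varepsilon'$.

*Second-order positivity.* Let
$$\tau=\sum_{j\ge2}\tan\theta_j,\qquad r_j=\frac{\tan\theta_j}\tau,\qquad\mathcal A=\sum_{j\ge2}\cot\theta_j\,(1-\operatorname{Re}Z_{jj}).$$
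Since $\theta_2\le(\pi-\Theta_0)/2$, we have $c\le\tau\le C$ and $\cot\theta_j\ge c/\theta_j$ for $j\ge2$. Expanding the left side of
$$\sum_{j\ge2}\frac{\|Ee_j+r_jE_{11}e_j\|^2}{r_j}\unrhd\sum_{j\ge2}|Z_{1j}|^2=1-|Z_{11}|^2$$
gives
$$1-\operatorname{Re}Z_{11}\unlhd\tau\mathcal A+\operatorname{Re}(\bar E_{11}\operatorname{tr}E).\tag{13}$$

If $\theta_1>\pi/2$, split $\{2,\dots,n\}$ by parity into sets with angle sums $a,a'\ge\Theta_0/2$. Then
$$\tau\le\tan a+\tan a'=(1-\tan a\tan a')\,|\tan\theta_1|.$$
So in all cases there is $\mu\in[0,C]$ with $1-\mu\tau\ge c$ and $\cot\theta_1+\mu\ge c/\theta_1$. Using $\mu$ times (13), we get
$$s\unrhd cQ-\operatorname{Im}\operatorname{tr}E-\mu\operatorname{Re}(\bar E_{11}\operatorname{tr}E).\tag{14}$$

*Near $Z=1$.* Apply Proposition 1 at the base point $1$ with a new, large $L$. Since $\det Z=1$,
$$\operatorname{tr}E=\Delta+O_1(L^{-1/4}),\qquad\Delta=\operatorname{tr}(S-1)+\overline{\det S}-1.$$
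The matrix $F=S-1$ satisfies $F^*=-F-F^*F$. Hence $\Delta$ can be written as a polynomial in $F,\bar F$ with no terms of degree below two. Likewise $\operatorname{Im}\Delta$ has no terms of degree below three.

Partition according to $T_L(X)$ into *near* cells, where $\|F\|^2\unlhd\kappa^2$, and *far* cells, where $\|F\|^2\unrhd c\kappa^2$. Then
$$1_{\rm near}\Delta=O_2(C_L\kappa),\qquad1_{\rm near}\operatorname{Im}\Delta=O_1(C_L\kappa).$$
Also $E_{11}$ is bounded and $O_2(1)$. Let $q=\operatorname{avg}1_{\rm far}$. Given $\varepsilon>0$, choose $L$ large and then $\kappa$ small. Multiplying (14) by $1_{\rm near}$ and averaging, we obtain
$$(1-q)s\unrhd c(1-q)Q-\varepsilon Q.$$
The last bound of Proposition 1 gives $q\unlhd C_\varepsilon Q$.

Add $q$ times (12), with $\varepsilon'=\varepsilon/C_\varepsilon$. Since $Q\unrhd cN$, this gives $s\unrhd cN-2\varepsilon Q$. By symmetry, $s\unrhd cN-2\varepsilon Q'$. Multiply these two bounds by $1-\chi$ and $\chi$ and add them. We get $s\unrhd(c-2\varepsilon)N$, where $c$ is independent of $\varepsilon$. ∎

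### C. The case of small $\Theta$

As $\Theta\to0$, the two zeros of $s$ may merge, and $s$ may become nearly zero along a copy of $SU(2)$. We handle both effects by expanding around a point that follows $Z$.

**Proposition 5.** *There is an absolute constant $\Theta_0>0$ such that $s\unrhd0$ whenever $\Theta\le\Theta_0$.*

*Proof.* We shall choose a small absolute constant $\kappa$, then $\Theta_0\le\kappa$, and finally $\varepsilon$. Take $\rho_1=\rho_2=1$ and $\rho_j=\theta_j/\Theta$ for $j\ge3$.

*The leading block.* Let $\beta=1-|w|^2$ and $\Omega=1-Z_H^*Z_H=Z_{H^cH}^*Z_{H^cH}$. We have
$$\beta=\operatorname{tr}\Omega-\det\Omega=\Omega_{11}+\Omega_{22}(1-\Omega_{11})+|\Omega_{12}|^2.$$
Hence $\Omega_{ii}\unlhd\beta\unlhd\operatorname{tr}\Omega=\|Z_{HH^c}\|^2$, and $\|\Omega\|^2\unlhd4\beta$. We claim that
$$\theta_2>\Theta/2\quad\Longrightarrow\quad\Theta\mathcal S\unrhd c(\beta+P^2).\tag{15}$$

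In Lemma 2, consider the component of $u$ in $\bigwedge^2\mathbb C^n$ orthogonal to $\eta_0$. It is a sum of two vectors with squared norms $\beta\sin^2\theta_1$ and $\Omega_{11}\sin^2\Theta$. When $\theta_2>\Theta/2$ we have $\sin\Theta\le\frac34\sin\theta_1$, so $\|u\|^2\unrhd c\beta\sin^2\theta_1$. With $\sin\theta_2\le\sin\theta_1$ and (4), this proves (15).

*The partition.* Let $\mathcal L$ be spanned by the matrices supported on $H\times H$ and by $Z'-1$. Put
$$R=\|(Z-1)-p_{\mathcal L}(Z-1)\|^2,\qquad N=R+P^2.$$
Lemma 6 gives a random $2\times2$ matrix $\zeta$, affine in boundedly many entries of $X$, such that
$$\nu:=\|\zeta-Z_H\|^2\quad\text{satisfies}\quad\mathbb E\nu\unlhd\varepsilon R.$$
Partition these entries into cubes of side $n^{-C}$, with $C$ large enough for Proposition 2 below. On each cell, $\zeta$ is affine in the rescaled coordinates $\xi$, with constant term $\zeta_0$. Call the cell *near* if $\|\zeta_0^*\zeta_0-1\|+|\det\zeta_0-1|\le\kappa$, and *far* otherwise.

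On a far cell,
$$1\unlhd C_\kappa(\nu+P^2).\tag{16}$$
This is immediate if $\|\zeta_0\|\ge3$. Otherwise
$$\kappa^2\unlhd C\big(\|\zeta_0-Z_H\|^2+\|\Omega\|^2+|w-1|^2\big)\unlhd C\big(\nu+n^{-1}+1-\operatorname{Re}w\big).$$
Since $1-\operatorname{Re}w\unlhd P+2\Theta$, this gives (16) when $\Theta_0$ is small in terms of $\kappa$.

*The base point on a near cell.* Put
$$\hat w=\overline{\det\zeta},\qquad\psi=\frac{2\Theta}{\sin2\Theta}\operatorname{Im}\hat w,\qquad p=\psi(\psi-2\Theta).$$
Then $[\psi]\le2\kappa$. We use the base point
$$Y=g\oplus\operatorname{diag}(e^{i\rho_j\psi})_{j\ge3},\qquad g=\zeta(\zeta^*\zeta)^{-1/2},$$
made polynomial by two conventions. The function $x^{-1/2}$ stands for its Taylor polynomial of degree $n$ at $1$. Every entire function of $\psi$ stands for its remainder modulo $p^n$. Let
$$\mathcal V=\sum_{j\ge3}\frac{\|(Z-Y)e_j\|^2}{\rho_j},\qquad M=\mathcal V+p^2+\nu.$$
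On this cell, $O_1$ and $O_2$ are taken relative to $M$, without averaging. We have $\beta\unlhd\rho_3\mathcal V$, so the entries of $\zeta^*\zeta-1$ and of $Z_H-g$ are $O_2(1)$.

The two conventions introduce only negligible errors. First, $g^*g-1$ is $(\zeta^*\zeta-1)^2$ times an exponentially small polynomial. Second, $|p|\ge0.8$ on $|\psi|=1$, while $|p|\le0.35$ on $|\psi|\le1/2$. By Cauchy's formula, on the latter disc an entire function differs from its remainder by $p^2\,O(2^{-n})$ times its oscillation on the unit disc. The oscillation of $e^{i\rho_j\psi}$ is $O(\rho_j)$, which compensates for the factors $1/\rho_j$ below.

We may thus compute with the exact functions. The defects of the resulting polynomial identities are $O_1(2^{-n/2})$ and $O_2(2^{-n/2})$, and we omit them. A cofactor written $O(\kappa)$ is a polynomial in $\xi$ whose norm $[\cdot]$ is at most $C\kappa$.

Put $z_j=e^{-i\rho_j\psi}Z_{jj}$ and $\omega=e^{-i\psi}w$. We need two estimates:
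$$|1-\omega|^2\unlhd C\kappa M+C\nu,\qquad\operatorname{Im}\omega=\sum_{j\ge3}\operatorname{Im}z_j+O_1(1).\tag{17}$$

For the first, the function $\sin\psi-\psi\sin(2\Theta)/(2\Theta)$ vanishes at $0$ and $\pm2\Theta$. Hence $\sin\psi-\operatorname{Im}\hat w=O(\kappa)p$. With $\hat\beta=1-|\hat w|^2$, we also have
$$(\cos\psi+\operatorname{Re}\hat w)(\cos\psi-\operatorname{Re}\hat w)=\hat\beta+(\operatorname{Im}\hat w)^2-\sin^2\psi.$$
The first factor is $\unrhd1$, so $|e^{i\psi}-\hat w|^2\unlhd C(\kappa^2p^2+\hat\beta^2)$. The estimate follows from $|\hat w-w|^2\unlhd C\nu$ and
$$\hat\beta^2\unlhd2\hat\beta\beta+(\hat\beta-\beta)^2\unlhd C\kappa\mathcal V+C\nu.$$

For the second, apply Proposition 2 at $Y$, where $\Lambda\unlhd CM$. Put $a=\overline{\det Y}$ and
$$a'=\det(g^*Z_H)=1+\operatorname{tr}(g^*Z_H-1)+O_1(1).$$
Since $\det Z=1$, the proposition gives $a-a'=\sum_{j\ge3}(z_j-1)+O_1(1)$. Now $\omega=a\bar a'$. Both $\omega-1$ and $a'-1$ are $O_2(1)$, hence so is $a-1$. Therefore $\operatorname{Im}\omega=\operatorname{Im}(a-a')+O_1(1)$, which proves (17).

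*Expansion of $s$.* Let $x=\psi-\Theta$, so that $x^2-\Theta^2=p$. For $0<r\le1$, Taylor expansion in the variable $x^2$ at $\Theta^2$ gives
$$\begin{aligned}\Theta\,t_{r\Theta}(e^{ir\psi}z)&=\frac{\Theta}{\sin r\Theta}\Big(\cos r\Theta-\cos rx+\cos(rx)(1-\operatorname{Re}z)+\sin(rx)\operatorname{Im}z\Big)\\&=\frac{rp}2-(1+O(\kappa))\frac{r^3p^2}{24}+(1+O(\kappa))\frac{1-\operatorname{Re}z}r+\big(x+O(\kappa)r^2p\big)\operatorname{Im}z.\end{aligned}$$
Sum this over $(r,z)=(\rho_j,z_j)$ for $j\ge3$, and subtract the case $(r,z)=(1,\omega)$. The left side becomes $\Theta(s-\mathcal S)$. The terms $rp/2$ cancel. By (17), the terms $x\operatorname{Im}z$ contribute $O_1(\kappa)$.

We have $\sum2(1-\operatorname{Re}z_j)/\rho_j=\mathcal V$ and $2(1-\operatorname{Re}\omega)=\beta+|1-\omega|^2$. Hence
$$2\Theta s\unrhd2\Theta\mathcal S+\mathcal V-\beta+\Big(1-\sum_{j\ge3}\rho_j^3\Big)\frac{p^2}{12}-C\kappa M-C\nu.\tag{18}$$
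Moreover $P=(1+O(\kappa))p/2+\operatorname{Re}e^{ix}(1-\omega)$. This gives $P^2\unlhd CM$ and $p^2\unlhd C(P^2+\kappa M+\nu)$.

If $\theta_2\le\Theta/2$, then $\rho_3\le1/2$. So $\mathcal V-\beta\unrhd\mathcal V/2$ and $\sum_{j\ge3}\rho_j^3\le1/4$. If $\theta_2>\Theta/2$, then (15) and $\beta\unlhd\mathcal V$ give $2\Theta\mathcal S+\mathcal V-\beta\unrhd c(\mathcal V+P^2)$. In both cases, for a small absolute $\kappa$, (18) yields $\Theta s\unrhd cM-C\nu$.

Finally, linear interpolation at $\psi=0$ and $\psi=2\Theta$ gives
$$e^{i\rho_j\psi}-1=\frac{\psi}{2\Theta}(e^{2i\theta_j}-1)+O(\rho_j^2)\,p.$$
Thus $R\unlhd CM$. On every near cell we have proved
$$\Theta s\unrhd cN-C\nu.\tag{19}$$

*Combining the cells.* Let $q=\mathbb E1_{\rm far}$, the expectation being over the choice of $\zeta$. By (19) and (16),
$$(1-q)\Theta s\unrhd c(1-q)N-C\varepsilon R,\qquad q\unlhd CqP^2+C\varepsilon R.\tag{20}$$

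After changing $\rho_2$ to $\min(1,\theta_2/\Theta)$, the functions $\Theta s$ and $\Theta s-cP^2$ are tame. Here we use $|\Theta\cot\theta_1|\le C$. Tameness gives $\Theta s\unrhd cR-C$. Lemma 4(ii) and Proposition 3 give $\Theta s\unrhd cP^2-\varepsilon'$. A convex combination of the two gives
$$\Theta s\unrhd cP^2+c\varepsilon'R-C\varepsilon'.$$

Multiply this by $q$, use the second bound in (20), and fix a small $\varepsilon'$. We get $q\Theta s\unrhd c\,qN-C\varepsilon R$. Adding the first bound in (20) gives $\Theta s\unrhd cN-C\varepsilon R$. The constants do not depend on $\varepsilon$, and $N\unrhd R\unrhd0$. Taking $\varepsilon$ small completes the proof. ∎

### D. Main result

**Theorem 1.** *There is an absolute constant $C$ such that, for every $n\ge2$, the convex hull of $SU(n)$ has a semidefinite lift of size at most $n^C$.*

*Proof.* Take $\Theta_0$ from Proposition 5 and use it in Proposition 4. For large $n$, all the functions $s$ are then sums of squares from one real space of dimension $n^{O(1)}$. Adjoin the affine functions to this space. Lemmas 3 and 1 give the lift. For the finitely many remaining $n$, use the polynomials of degree at most $n$, as noted after (3). ∎

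## V. APPLICATION TO PRUNING

Let $\delta_0^{\rm conv}$ be the value of (1) with $SU(n)$ replaced by its convex hull.

**Corollary 1.** *The value $\delta_0^{\rm conv}$ is the optimum of a semidefinite program with $m$ scalar inequalities and one linear matrix inequality of size $n^{O(1)}$, the latter independent of the basis functions. Moreover, $\delta_0^{\rm conv}\le0$ if and only if $\omega_0$ dominates some convex combination of $\omega_1,\dots,\omega_m$ on $SU(n)$.*

*Proof.* Maximize $\lambda$ subject to $\lambda\le\omega_i(X)-\omega_0(X)$ over the lift of Theorem 1. The second assertion is the minimax theorem. ∎

The gain over the spectral ball is already visible for two qubits. On $SU(4)$, take
$$\omega_0=c_0-\operatorname{Re}\operatorname{tr}X,\qquad\omega_1=-\operatorname{Im}\operatorname{tr}X,$$
which correspond to the gates $1$ and $i\cdot1$. The inequality $s\ge0$ with all $\theta_j=\pi/4$, applied to $\bar X$, gives $\delta_0=\delta_0^{\rm conv}=4-c_0$. The spectral ball gives $4\sqrt2-c_0$. For $4<c_0<4\sqrt2$, the function $\omega_0$ is redundant and the spectral ball does not detect it.

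Corollary 1 concerns the best convex relaxation of (1); it does not assert that $\delta_0^{\rm conv}=\delta_0$ in general. Theorem 1 is an existence result. The samples are chosen at random, the exponent is large, and we do not claim an efficient procedure for computing the coefficients of the lift.
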